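\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}

\begin{document}

\title{\bf\Large Blockwise additive nonignorable missing data modeling:\\ when auxiliary marginal information gives nonparametric identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sequentially additive nonignorable missingness mechanisms were proposed as a class that is identified by auxiliary marginal information and cannot be refuted by it. We show that a known bivariate margin can refute the class under every link function and ordering. For information consisting of marginal distributions and finitely many bounded moments, the class is nonparametrically identified if and only if the information is spanned by functions of single variables. We obtain this from a theorem on a larger family of mechanisms, which act on blocks of variables. The theorem allows joint margins within blocks, gives exactly additive mechanisms, and needs no growth, integrability or finite-divergence conditions. Under divergence and tail conditions, an order-free version is nonparametrically identified from arbitrary auxiliary information, including overlapping margins.
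\end{abstract}

\section{Introduction}

A sample with item nonresponse is compatible with many joint distributions of the study variables and their missingness indicators, and the analyst has to choose among them by assumption. Population figures from a census or a refreshment sample allow the assumptions to be weakened. The additive nonignorable mechanism of \citet{Hirano01} uses the known distribution of one incomplete variable to let its nonresponse depend on its own value. \citet{HR19} extended the idea to monotone attrition. \citet{SR19} extended it to nonmonotone nonresponse, general variable types and general auxiliary information, through sequentially additive nonignorable mechanisms. Their main result has two parts, Theorems 3 and 4 in the February 2019 arXiv version, whose numbering we use. The first says that the mechanism is identified, under growth and integrability conditions. The second says that it is nonparametrically identified: whatever distribution generated the observed data and the auxiliary information, a mechanism in the closure of the class reproduces both.

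In this article we show that the second statement is false in the generality claimed, determine when it is true, and construct mechanisms that have the property when it is not. We work with a family that we call blockwise additive nonignorable, in which the sequential mechanism is the case of one variable per block. There are three main results. First, identification holds for every strictly increasing link, with no growth condition and no integrability conditions on the nonparametric terms. Second, nonparametric identification requires the auxiliary information to split into pieces that each concern one block. This condition is also sufficient when each piece consists of a known distribution and finitely many bounded moments. The matching mechanism is then exactly additive, so no closure is needed, and the true density is only assumed to be positive. Third, placing all variables in one block gives an order-free class that is nonparametrically identified from arbitrary auxiliary information, among distributions that meet a divergence condition and a tail condition.

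Later work has used auxiliary margins for combined unit and item nonresponse \citep{Akande21} and has developed raking estimators for two-wave panels \citep{Fran25}. To our knowledge, the testable restrictions of the sequential mechanism have not been noted before. Our construction combines identification one block at a time \citep{Robins97,SR18} with a comparison of each pattern to the complete cases \citep{Little93,TWS18}. The closest existence theorem that we know without a finite-divergence condition is that of \citet{GNB22} for Schr\"odinger systems. In our terms it treats one incomplete variable with a known distribution, the logit link and a continuous density. We follow them in obtaining a solution as a limit of solutions to regular problems, but need a different argument to accommodate general links, moments and partly observed blocks. Other borrowed techniques are credited in Appendix 1.

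\section{Set-up and preliminaries}

\subsection{Notation}

Let $X$ be always observed, and let $Y=(Y_1,\ldots,Y_p)$ have missingness indicators $M=(M_1,\ldots,M_p)$, with $M_j=1$ if $Y_j$ is missing. The sample spaces are arbitrary. Full-data distributions have densities $f(x,y,m)$ with respect to the product of a measure $\nu$, a measure $\mu=\otimes_j\mu_j$ and counting measure. Without loss of generality, the $\sigma$-finite measures $\nu$ and $\mu_j$ are taken to be probability measures. We call $f$ \emph{positive} if $f>0$ almost everywhere. As in \citet{SR18}, the materialized variable $Y_j^*$ equals $Y_j$ if $M_j=0$ and a symbol $*$ otherwise. The observed-data distribution is that of $(X,Y^*)$.

We partition the $p$ variables into $K$ ordered blocks. Block $k$ has variables $Z_k$, missingness indicators $N_k$ and materialized variables $Z_k^*$. For a value $r$ of $N_k$, the components of $z_k$ that are observed under $r$ form $z_{k,\bar r}$. We write $Z_{\geq k}=(Z_k,\ldots,Z_K)$, and likewise for other ranges. The vectors
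\[
W_k=(X,Z^*_{<k},Z_{\geq k})\qquad(k=1,\ldots,K+1)
\]
run from $W_1=(X,Y)$ to $W_{K+1}=(X,Y^*)$. The pair $(W_k,N_k)$ determines $W_{k+1}$. In turn $W_{k+1}$ determines $N_k$, and it determines $W_k$ when $N_k=0$.

For a statistic or $\sigma$-field $T$, let $L_0(T)$ be the real-valued $T$-measurable functions and $L_\infty(T)$ the bounded ones. Functions that agree almost everywhere are identified.

\subsection{Auxiliary marginal information}

The auxiliary information consists of the values $E\{u(Y)\}$ for $u$ in a linear space $\cU$ that contains the constants. We only consider distributions under which every $u\in\cU$ is integrable. The distribution of a statistic $T$ of $Y$ is \emph{known} if $L_\infty(T)\subseteq\cU$. Let $\cU_k$ and $\cU_{\geq k}$ be the members of $\cU$ that depend only on $z_k$ and only on $z_{\geq k}$, respectively.

We call $\cU$ \emph{bounded and closed} if it is a weak$^*$-closed subspace of $L_\infty(\mu)$. Closedness is a normalization, because two densities that agree on a space of bounded functions agree on its weak$^*$ closure. The main example is
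\begin{equation}\label{eq:standard}
\cU=\sum_{S\in\cS}L_\infty(Y_S)+\cF,
\end{equation}
where $\cS$ is a collection of subsets of $\{1,\ldots,p\}$ and $\cF$ has finite dimension. It represents some marginal distributions, which may overlap, and finitely many moments. By Lemma \ref{lem:closed} it is bounded and closed if the functions in $\cF$ are bounded.

\begin{definition}[Splitting]
The auxiliary information splits if $\cU=\cU_1+\cdots+\cU_K$.
\end{definition}

\subsection{Identifiability}

\begin{definition}[Nonparametric identification]
Two full-data distributions are equivalent if they have the same observed-data distribution and the same value of $E\{u(Y)\}$ for all $u\in\cU$. A class is nonparametrically identified if every positive full-data density is equivalent to exactly one of its members.
\end{definition}

Some support condition is unavoidable here. Under an additive mechanism response always has positive probability, so such a mechanism cannot reproduce a margin that charges values never taken by respondents. Restricting attention to positive densities also makes our negative results stronger.

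\section{Blockwise additive nonignorability}

\subsection{The mechanisms and their identification}

Fix a link function $\lambda:(0,1)\to\mathbb R$. For each $k$, fix a statistic $T_k$ of $Z_{\geq k}$ whose distribution is known. A constant $T_k$ is allowed.

\begin{definition}[Blockwise additive nonignorability]
The class $\cC$ consists of the full-data distributions for which, almost surely and for each $k$, the conditional distribution of $N_k$ given $(X,Y,N_{<k})$ depends only on $W_k$, gives positive probability to every pattern, and satisfies
\begin{equation}\label{eq:ban}
\lambda\left\{\frac{f(N_k=r\mid w_k)}{f(N_k=r\mid w_k)+f(N_k=0\mid w_k)}\right\}
=\alpha_{k,r}(x,z^*_{<k},z_{k,\bar r},z_{>k})+\beta_k(z_{\geq k})\qquad(r\neq0).
\end{equation}
Here the $\alpha_{k,r}$ are arbitrary real-valued measurable functions and $\beta_k\in\cU_{\geq k}+L_0(T_k)$.
\end{definition}

Within block $k$, the term $\alpha_{k,r}$ involves only the values that pattern $r$ reveals. The unrevealed values act through $\beta_k$, which all incomplete patterns of the block share. If every block is a single variable, then \eqref{eq:ban} becomes
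\[
\lambda\{f(M_j=1\mid x,y^*_{<j},y_{\geq j})\}=\alpha_j(x,y^*_{<j},y_{>j})+\beta_j(y_{\geq j}),
\]
which is sequential additive nonignorability.

\begin{theorem}[Identification]\label{th:id}
Let $\lambda$ be strictly increasing, and let $f,g\in\cC$ have the same observed-data distribution.
\begin{enumerate}
\item If their expectations agree on $\cU_{\geq k}$, then $W_k$ has the same distribution under $f$ and $g$.
\item If their expectations agree on $\cU$, then $f=g$ almost everywhere.
\end{enumerate}
\end{theorem}

Appendix 2 contains the proofs of the theorems, and Appendix 1 the lemmas behind them. With one variable per block, Theorem \ref{th:id} gives the identifiability conclusion of Theorem 3 of \citet{SR19} without differentiability of $\lambda$, without their growth assumption, and without integrability of $\alpha_j$. If the distribution of $Y_j$ or of $Y_{\geq j}$ is known, $\beta_j$ may be any measurable function of it. The densities need not be positive.

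\subsection{When nonparametric identification holds}

\begin{assumption}[Link function]\label{as:link}
The function $\lambda$ is an increasing bijection from $(0,1)$ onto $\mathbb R$.
\end{assumption}

\begin{theorem}[Nonparametric identification]\label{th:np}
Let Assumption \ref{as:link} hold, and let $\cU$ be bounded and closed.
\begin{enumerate}
\item If $\cC$ is nonparametrically identified, then $\cU$ splits.
\item Suppose that $\cU$ splits, that each $T_k$ is a function of $Z_k$, and that $\cU_k=L_\infty(T_k)+\cF_k$ with $\cF_k$ of finite dimension. Then $\cC$ is nonparametrically identified. The member equivalent to a given positive density is positive, and it satisfies \eqref{eq:ban} with $\beta_k\in L_0(T_k)+\cF_k$.
\end{enumerate}
\end{theorem}

If $Y$ takes finitely many values, then $\cU$ has finite dimension, so splitting is necessary and sufficient for every partition and every kind of information. For general variable types we obtain the following.

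\begin{corollary}[The sequential mechanism]\label{cor:san}
Let Assumption \ref{as:link} hold, and let $\cU$ be as in \eqref{eq:standard} with the functions in $\cF$ bounded. Take $T_j=Y_j$ if the distribution of $Y_j$ is known, and $T_j$ constant otherwise. Then sequential additive nonignorability is nonparametrically identified if and only if $\cU$ is spanned by functions that each depend on one variable.
\end{corollary}

Corollary \ref{cor:san} corrects Theorem 4 of \citet{SR19}. In the univariate case it also strengthens the conclusion, since the linked nonresponse probabilities are sums $\alpha_j+\beta_j$ and not just limits of such sums. The proof covers cases where all compatible distributions have infinite divergence, so that minimizing the divergence selects none of them.

The necessity of splitting does not come from the additive form. The proof uses only that the distribution of each $W_k$ is determined by the observed data and $\cU_{\geq k}$. It therefore applies to every construction with that feature, including Algorithm 1 of \citet{SR19}. Such a construction fills in the later variables before consulting the information that ties them to the earlier ones, and too few earlier values may be missing to correct the result.

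Part 2 supplies a remedy. If several sources give the joint distributions of disjoint groups of variables, one can take those groups as the blocks. If the whole distribution of $Y$ is known, one can take $K=1$ and $T_1=Y$.

\subsection{Arbitrary auxiliary information}\label{ss:arb}

With $K=1$ the information always splits and no ordering is involved. We now treat this case for an arbitrary $\cU$, which may contain overlapping margins of continuous variables and infinitely many unbounded moments. Under Assumption \ref{as:link}, define
\begin{gather*}
\psi(t)=\frac{\lambda^{-1}(t)}{1-\lambda^{-1}(t)},\qquad \Psi(t)=\int_0^t\psi(s)\,ds,\qquad \phi(z)=\sup_t\{zt-\Psi(t)\},\\
B(t,s)=\Psi(t)-\Psi(s)-\psi(s)(t-s).
\end{gather*}
The function $\psi$ is a continuous increasing bijection from $\mathbb R$ onto $(0,\infty)$, which converts the right side of \eqref{eq:ban} into the odds of pattern $r$ against complete response. The Bregman distance $B$ is continuous, and it is positive unless $t=s$.

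Suppose that $f(m\mid x,y)>0$ almost surely for every $m$. On the triples $(x,y,r)$ with $r\neq0$, let $R_f$ be the measure with density $f(x,y,M=0)$, and put
\[
\gamma_f=f(r\mid x,y)/f(0\mid x,y),\qquad s_f=\psi^{-1}(\gamma_f).
\]
Let $\cV$ be the space of functions $\alpha_r(x,y_{\bar r})+u(y)$ with each $\alpha_r$ bounded and $u\in\cU$. We call $f$ \emph{regular} if
\begin{equation}\label{eq:regular}
\int\phi(\gamma_f)\,dR_f<\infty,\qquad \int\Psi(|u|)\,dR_f<\infty\quad(u\in\cU).
\end{equation}
Let $\overline\cC$ be the class of regular $f$ for which $\inf_{v\in\cV}\int B(v,s_f)\,dR_f=0$.

\begin{theorem}[Order-free nonparametric identification]\label{th:free}
Let $K=1$, let Assumption \ref{as:link} hold, and let $\cU$ be arbitrary.
\begin{enumerate}
\item Every regular full-data density $h$ is equivalent to exactly one $g\in\overline\cC$.
\item Every regular member of $\cC$ belongs to $\overline\cC$.
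\item If $h$ is also positive, then $s_g=\alpha_r(x,y_{\bar r})+\beta(y)$, where the $\alpha_r$ are real-valued and $\beta$ is a finite almost-everywhere limit of a sequence in $\cU$. If $\cU$ has the form \eqref{eq:standard}, with $\cF$ possibly unbounded, then $\beta\in\sum_{S\in\cS}L_0(Y_S)+\cF$.
\end{enumerate}
\end{theorem}

Existence and uniqueness thus hold in one and the same class. The first condition in \eqref{eq:regular} holds for every link if the pattern probabilities $f(m\mid x,y)$ are bounded away from zero. For the logit link it amounts to $E\{-\log f(M=0\mid X,Y)\}<\infty$. The second condition is automatic for bounded functions, and hence for any collection of marginal distributions. For the Cauchy link, $\lambda(z)=\tan\{\pi(z-1/2)\}$, the function $\Psi$ grows quadratically, and the condition asks only that each $u$ be square integrable among the complete cases. Section \ref{ss:tail} shows that it cannot be omitted for any link.

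\subsection{Applying the identification results}

With one block and the logit link, the mechanism has the pattern-mixture form
\[
f(y_r\mid x,y_{\bar r},M=r)\propto e^{\beta(y)}f(y_r\mid x,y_{\bar r},M=0),
\]
where $y_r$ denotes the missing components. Setting $\beta=0$ gives the complete-case missing value restriction of \citet{Little93}, and the auxiliary information determines the departure from it.

The class also contains the order-invariant submodel of \citet{SR19}, in which the $M_j$ are conditionally independent with $\mathrm{logit}\,f(M_j=1\mid x,y)=a_j(x)+b_j(y_j)$ and $b_j\in\cU$. To see this, take
\[
\beta=\sum_jb_j,\qquad \alpha_r=\sum_{j:r_j=1}a_j-\sum_{j:r_j=0}b_j.
\]
In general, however, different partitions encode different assumptions, and merging blocks does not simply enlarge the class.

\section{Implementation}

Theorem \ref{th:np} suggests placing variables in the same block whenever an auxiliary table links them. For example, \citet{SR19} use the census distribution of age, race and sex, with sex fully observed. Within each sex this information does not split between age and race. Their comprehensive mechanism therefore has testable restrictions, although we do not claim that their data violate them. Treating age and race as one block within each sex removes those restrictions.

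With one block, the mechanism can be found from a single concave criterion. For $v=\alpha_r+u\in\cV$, let
\begin{align*}
J(v)={}&E\{1(M\neq0)\,\alpha_M(X,Y_{\bar M})\}+E\{u(Y)\}\\
&-E\Big(1(M=0)\Big[u(Y)+\sum_{r\neq0}\Psi\{\alpha_r(X,Y_{\bar r})+u(Y)\}\Big]\Big).
\end{align*}
Each term is an observed-data expectation or part of the auxiliary information. In the setting of Theorem \ref{th:free}, the proof of Lemma \ref{lem:finite} gives $\sup J-J(v)=\int B(v,s_g)\,dR_h$. Every maximizing sequence therefore converges in measure to $s_g$.

\section{Illustrative examples}

\subsection{A bivariate margin that refutes the sequential mechanism}

Let $Y_1$ and $Y_2$ be binary, with known joint distribution, and let $X$ be absent. Define a positive density $h$ as follows. The indicators $M_1$ and $M_2$ are independent, and each equals one with probability $\epsilon\in(0,7/8)$. Given $M$, both variables are uniform, and they are equal with probability $0.9$ if $M=(0,0)$ and $0.1$ otherwise. Thus
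\[
h(Y_1=Y_2)=0.9(1-\epsilon)^2+0.1\epsilon(2-\epsilon).
\]

Suppose that $g$ is sequentially additive nonignorable and equivalent to $h$. Under $g$, the triple $(Y_1^*,Y_2,M_2)$ follows a one-variable additive mechanism with covariate $Y_1^*$. A second such distribution is obtained by drawing $(Y_1^*,Y_2)$ from $h(\,\cdot\mid M_2=0)$ and independently setting $M_2=1$ with probability $\epsilon$. It has the correct distribution of $(Y_1^*,Y_2^*)$, because $Y_1^*$ and $M_2$ are independent under $h$, and it makes $Y_2$ uniform. By Theorem \ref{th:id} with $p=1$, the two distributions coincide. Hence $g(Y_1=Y_2,M_1=0)=0.9(1-\epsilon)$, and
\[
g(Y_1=Y_2,M_1=1)=h(Y_1=Y_2)-0.9(1-\epsilon)=-\epsilon(0.7-0.8\epsilon)<0,
\]
which is impossible. The argument holds for every strictly increasing link and, by symmetry, for both orderings. The nonresponse rate can be arbitrarily small.

With the logit link this example meets all hypotheses of Theorem 4 of \citet{SR19}. The last step of their algorithm is then a projection onto an empty set, a possibility that their proof does not exclude. By contrast, $h$ belongs to the one-block logit class, with $\alpha_r=\log\{h(M=r)/h(M=0)\}$ and with $\beta(y)=-\log9$ if $y_1=y_2$ and $\log9$ otherwise. That class recovers $h$ exactly.

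\subsection{A mean that cannot be matched}\label{ss:tail}

Let $p=1$, let $X$ be absent, and let only $E(Y)$ be known. Given a link that satisfies Assumption \ref{as:link}, choose $1\leq t_1<t_2<\cdots$ with $\psi(t_i^{1/2})\geq2^i$. Let $h(Y=t_i,M=0)$ be proportional to $2^{-i}/t_i$, and let the odds of nonresponse at $t_i$ be $2-1/i$. The mean is finite, and it is larger among nonrespondents than among respondents.

An equivalent mechanism with odds $\psi(a+by)$ must therefore have $b>0$. But then $2^{-i}\psi(a+bt_i)\geq1$ for large $i$, so its mean is infinite. Taking closures does not help, since the functions $a+by$ form a two-dimensional space. Thus boundedness cannot be dropped from Theorem \ref{th:np}, nor the tail condition from Theorem \ref{th:free}.

\section{Final remarks and future work}

When one block carries several separate margins of variables with infinitely many values, our existence result is Theorem \ref{th:free}, which assumes $K=1$ and finite divergence. We do not know whether part 2 of Theorem \ref{th:np} extends to that case. Its proof truncates a sum of two nonintegrable terms, and \citet{Simons77} showed that sums of three such terms behave differently. We have also not studied estimation. The criterion $J$ is a natural starting point for sieve estimators and their sampling theory.

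\section*{Appendix 1}
\subsection*{Additive reweighting of a measure}

All measures below are finite. Let $\tau_\ell(t)=\max\{-\ell,\min(t,\ell)\}$. This function is odd, nondecreasing and $1$-Lipschitz. Hence $\tau_\ell(a)+\tau_\ell(b)=\kappa_\ell(a,b)(a+b)$ with $\kappa_\ell\in[0,1]$, where we set $\kappa_\ell=1$ if $a+b=0$. We have $\kappa_\ell=1$ whenever $|a|,|b|\leq\ell$, and
\begin{equation}\label{eq:trunc}
\kappa_\ell\,(a+b+v)=\{\tau_\ell(a)+\tau_\ell(b)+v\}-(1-\kappa_\ell)v.
\end{equation}
We take the idea of truncating the two summands separately from \citet{Simons77}.

\begin{lemma}[Uniqueness]\label{lem:unique}
Let $F=\gamma R$ and $G=\gamma'R$ agree on $\sigma$-fields $\cA$ and $\cB$, and let $v$ be integrable under both, with the same integral. Let $a\in L_0(\cA)$ and $b\in L_0(\cB)$. If $\mathrm{sign}(a+b+v)=\mathrm{sign}(\gamma-\gamma')$ almost everywhere, then $F=G$.
\end{lemma}

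\begin{proof}
Integrating \eqref{eq:trunc} against $F-G$ gives
\[
\int\kappa_\ell\,|a+b+v|\,|\gamma-\gamma'|\,dR=-\int(1-\kappa_\ell)v\,d(F-G).
\]
As $\ell\to\infty$, the right side tends to zero by dominated convergence. By Fatou's lemma, $|a+b+v|\,|\gamma-\gamma'|=0$ almost everywhere, so $\gamma=\gamma'$.
\end{proof}

For the remaining lemmas, Assumption \ref{as:link} holds and $\psi,\Psi,\phi,B$ are as in Section \ref{ss:arb}. We use the elementary relations
\[
\phi\geq0,\qquad |\Psi(t)|\leq\Psi(|t|),\qquad zt\leq\Psi(t)+\phi(z),\qquad B(t,s)=\Psi(t)+\phi\{\psi(s)\}-t\psi(s).
\]
A sequence $v_n$ is bounded in measure if $\sup_nR(|v_n|>\ell)\to0$ as $\ell\to\infty$. If $v_n$ and $v_n'$ are bounded in measure and $\int B(v_n,v_n')\,dR\to0$, then $v_n-v_n'\to0$ in measure, because $B$ is continuous and positive off the diagonal.

The next lemma is a form of the duality for divergence projections; see \citet{Csiszar75} and \citet{CM12}. We prove the version that we need.

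\begin{lemma}[Existence under finite divergence]\label{lem:finite}
Let $\cV$ be a linear space of functions that contains the constants, with $\int\Psi(|v|)\,dR<\infty$ for all $v\in\cV$. Let $\gamma>0$ satisfy $D=\int\phi(\gamma)\,dR<\infty$. There is exactly one real-valued $s$ such that
\[
\int\phi\{\psi(s)\}\,dR<\infty,\qquad \int v\psi(s)\,dR=\int v\gamma\,dR\quad(v\in\cV),\qquad \inf_{v\in\cV}\int B(v,s)\,dR=0.
\]
It is the limit in measure of a sequence in $\cV$.
\end{lemma}

\begin{proof}
Put $\sigma=\psi^{-1}(\gamma)$ and
\[
J(v)=\int\{v\gamma-\Psi(v)\}\,dR=D-\int B(v,\sigma)\,dR.
\]
The function $J$ is finite and concave on $\cV$, and $J^*=\sup J\in[0,D]$. Since $B(t,\sigma)\to\infty$ as $|t|\to\infty$, Fatou's lemma shows that $J$ tends to $-\infty$ along every ray from zero. It therefore has a maximizer $v_\cE$ on each finite-dimensional subspace $\cE$. Differentiation under the integral, which convexity justifies, gives $\int v\psi(v_\cE)\,dR=\int v\gamma\,dR$ for $v\in\cE$. Consequently
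\begin{equation}\label{eq:dual}
\int\phi\{\psi(v_\cE)\}\,dR=J(v_\cE)\leq D,\qquad \int B(v,v_\cE)\,dR=J(v_\cE)-J(v)\quad(v\in\cE).
\end{equation}
Also $J(v_\cE)\geq0$, so $\int B(v_\cE,\sigma)\,dR\leq D$, and the family of all $v_\cE$ is bounded in measure.

Choose increasing subspaces $\cE_n$ whose maximizers $v_n$ satisfy $J(v_n)\to J^*$. By \eqref{eq:dual}, $\int B(v_n,v_m)\,dR\leq J^*-J(v_n)$ for $m\geq n$. Thus $v_n$ is Cauchy in measure; call its limit $s$. Fatou's lemma gives $\int\phi\{\psi(s)\}\,dR\leq D$ and $\int B(v_n,s)\,dR\leq J^*-J(v_n)\to0$.

Fix $v\in\cV$, and let $v_n'$ maximize $J$ on the span of $\cE_n$ and $v$. By \eqref{eq:dual}, $\int B(v_n,v_n')\,dR\to0$, so $v_n'\to s$ in measure. For any set $A$ and $c>0$,
\[
\int_A|v|\psi(v_n')\,dR\leq c^{-1}\Big\{\int_A\Psi(c|v|)\,dR+D\Big\}.
\]
Hence the functions $v\psi(v_n')$ are uniformly integrable. Each has integral $\int v\gamma\,dR$, and therefore so does $v\psi(s)$.

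If $s'$ has the three properties, then $\int B(v,s')\,dR=\int\phi\{\psi(s')\}\,dR-J(v)$ for $v\in\cV$. The infimum is zero, so the right side equals $J^*-J(v)$. Thus $v_n\to s'$ in measure, and $s'=s$.
\end{proof}

We next specialize to one block. Let $\Omega$ consist of the triples $(\xi,z,r)$, where $z$ is a value of the block, $r\neq0$ is one of its patterns, and $\xi$ ranges over any measurable space. Let $\cA$ be generated by $(\xi,r,z_{\bar r})$, and let $T$ be a statistic of $z$. We say that $R$ is \emph{positive} if it has the same null sets as the product of a probability measure for $\xi$, a probability measure for $z$, and counting measure for $r$.

The following lemma adapts a section argument that is familiar for product spaces \citep{BL92,RT93}. We also use that, in a Hausdorff topological vector space, the sum of a closed subspace and a finite-dimensional subspace is closed \citep[Theorem 1.42]{Rudin91}.

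\begin{lemma}[Closed sums]\label{lem:closed}
\leavevmode
\begin{enumerate}
\item Let $R$ be positive, and let $a_n+b_n\to s$ in measure, where $a_n\in L_0(\cA)$ and $b_n$ depends only on $z$. Along a subsequence there are constants $c_n$ such that $a_n+c_n$ and $b_n-c_n$ have finite limits almost everywhere. If $s=0$, both limits can be taken to be zero. In particular, $L_0(\cA)+L_0(T)$ is closed under convergence in measure.
\item The space $\sum_{S\in\cS}L_0(Y_S)$ is closed under convergence in $\mu$-measure, and $\sum_{S\in\cS}L_\infty(Y_S)$ is weak$^*$-closed.
\end{enumerate}
Each of these spaces remains closed when a finite-dimensional subspace is added.
\end{lemma}

\begin{proof}
1. Pass to a subsequence that converges almost everywhere. On the pattern $r=(1,\ldots,1)$, the function $a_n$ depends only on $\xi$; write it as $a_n^1(\xi)$. By Fubini's theorem there is a $\xi_0$ such that $a_n^1(\xi_0)+b_n(z)$ has a finite limit for almost every $z$, and this limit is zero if $s=0$. Take $c_n=-a_n^1(\xi_0)$. Then $a_n+c_n=(a_n+b_n)-(b_n-c_n)$ converges almost everywhere on every pattern.

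2. We may assume that $\cS$ contains all subsets of its members. Let $P_j$ either integrate out $y_j$ with respect to $\mu_j$, or replace $y_j$ by a fixed value $y_j^0$. Consider the analysis-of-variance operator
\[
\Pi=\sum_{A\in\cS}\ \prod_{j\in A}(I-P_j)\prod_{j\notin A}P_j.
\]
The term for $A$ returns a function of $y_A$, and it annihilates functions of $y_S$ unless $A\subseteq S$. The sum over all subsets $A$ of $\{1,\ldots,p\}$ is the identity. Hence $\Pi$ fixes every function of $y_S$ with $S\in\cS$.

With the first choice of $P_j$, the space $\sum_SL_\infty(Y_S)$ is the kernel of the weak$^*$-continuous map $I-\Pi$, so it is closed. Next let $\beta_n\in\sum_SL_0(Y_S)$ converge almost everywhere to a finite $\beta$. By Fubini's theorem we can choose $y^0$ such that, for every subset $C$, the sequence $\beta_n(y_C,y^0_{C^c})$ has a finite limit for almost every $y_C$. With the second choice of $P_j$, every term of $\Pi\beta_n=\beta_n$ then converges almost everywhere. Thus $\beta\in\sum_SL_0(Y_S)$.
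\end{proof}

\begin{lemma}[Existence without finite divergence]\label{lem:exist}
Let $R$ be positive, let $H=\gamma R$ be finite with $\gamma>0$, and let $u=(u_1,\ldots,u_d)$ be bounded. There are $a\in L_0(\cA)$, $b\in L_0(T)$ and $\theta\in\mathbb R^d$ such that $G=\psi(a+b+\theta\cdot u)R$ agrees with $H$ on $\cA$ and $\sigma(T)$, and $\int u\,dG=\int u\,dH$.
\end{lemma}

\begin{proof}
Put $\cL=L_0(\cA)+L_0(T)$. A bounded member $a+b$ of $\cL$ is the bounded pointwise limit of $\tau_\ell(a)+\tau_\ell(b)$, so its integral is matched once $\cA$ and $\sigma(T)$ are. We may therefore discard components of $u$ until they are linearly independent modulo $\cL$. We also rescale so that $|u|\leq1$. Since $R$ and $H$ are equivalent, they define the same convergence and boundedness in measure.

Let $H_n=\max\{1/n,\min(\gamma,n)\}R$. The total variation norm $\eta_n=\|H_n-H\|$ tends to zero. Apply Lemma \ref{lem:finite} to $H_n$, with $\cV$ spanned by $L_\infty(\cA)$, $L_\infty(T)$ and $u$, and then apply Lemma \ref{lem:closed}. This gives
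\[
G_n=\psi(s_n)R,\qquad s_n=a_n+b_n+\theta_n\cdot u,\qquad a_n\in L_0(\cA),\quad b_n\in L_0(T),
\]
where $G_n$ and $H_n$ have the same integrals on $\cV$. By moving a constant, we make zero a median of $b_n$ under the normalized $R$.

Put $\Delta_n=G_n-H$. Then $\|\Delta_n\|$ is bounded, and $|\int v\,d\Delta_n|\leq\eta_n\sup|v|$ for $v\in\cV$. By \eqref{eq:trunc}, for any $a\in L_0(\cA)$, $b\in L_0(T)$ and $\theta$,
\begin{equation}\label{eq:test}
\Big|\int\kappa_\ell(a,b)(a+b+\theta\cdot u)\,d\Delta_n\Big|\leq(2\ell+|\theta|)\eta_n+|\theta|\,|\Delta_n|\{\max(|a|,|b|)>\ell\}.
\end{equation}
Let $A_n(\ell)=\{\max(|a_n|,|b_n|)>\ell\}$. This is the union of a set in $\cA$ and a set in $\sigma(T)$, so
\begin{equation}\label{eq:tail}
G_n\{A_n(\ell)\}\leq2H\{A_n(\ell)\}+2\eta_n.
\end{equation}

\emph{Step 1: an inequality at large scales.} Suppose that, along some subsequence, $\ell_n\to\infty$ and $\chi_n=\rho_ns_n/\ell_n$, where $\rho_n$ is a function with values in $[0,1]$ and $|\chi_n|\leq C$. We claim that
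\begin{equation}\label{eq:scale}
\int|\chi_n|\,dH\leq\int\chi_n\,d\Delta_n+o(1).
\end{equation}
The difference of the two integrals is the $R$-integral of $|\chi_n|\gamma-\chi_n\{\psi(s_n)-\gamma\}$. Fix $t>0$. This integrand is at most
\[
\begin{cases}
C\{2\gamma-\psi(t)\}^+,& s_n>t,\\
C\psi(-t),& s_n<-t,\\
(t/\ell_n)\{2\gamma+\psi(t)\},& |s_n|\leq t.
\end{cases}
\]
Letting $n\to\infty$ and then $t\to\infty$ proves \eqref{eq:scale}, since $\gamma$ is integrable.

\emph{Step 2: the sequence $\max(|a_n|,|b_n|)/(1+|\theta_n|)$ is bounded in measure.} Otherwise, along a subsequence there are $\ell_n$ with $\ell_n/(1+|\theta_n|)\to\infty$ and $R\{A_n(\ell_n)\}\geq\epsilon>0$. Take $\chi_n=\kappa_{\ell_n}(a_n,b_n)s_n/\ell_n$. It differs from $\tau_1(a_n/\ell_n)+\tau_1(b_n/\ell_n)$ by at most $|\theta_n|/\ell_n$, so it is uniformly bounded. By \eqref{eq:test} and \eqref{eq:scale}, $\int|\chi_n|\,dH\to0$. Hence
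\[
\tau_1(a_n/\ell_n)+\tau_1(b_n/\ell_n)\to0\quad\text{in measure}.
\]
By Lemma \ref{lem:closed}, along a further subsequence both $\tau_1(a_n/\ell_n)+c_n$ and $\tau_1(b_n/\ell_n)-c_n$ tend to zero almost everywhere. The median condition forces $c_n\to0$. Thus $R\{A_n(\ell_n)\}\to0$, a contradiction.

\emph{Step 3: the sequence $\theta_n$ is bounded.} Otherwise, along a subsequence $\ell_n=|\theta_n|\to\infty$ and $\theta_n/\ell_n$ tends to a unit vector $e$. Given $\epsilon>0$, Step 2 provides $c$ such that $H\{A_n(c\ell_n)\}\leq\epsilon$ for large $n$. Take $\chi_n=\kappa_{c\ell_n}(a_n,b_n)s_n/\ell_n$, which is bounded by $2c+1$. By \eqref{eq:test} and \eqref{eq:tail},
\[
\int\chi_n\,d\Delta_n\leq(2c+3)\eta_n+3\epsilon.
\]
Since $\chi_n=s_n/\ell_n$ outside $A_n(c\ell_n)$, inequality \eqref{eq:scale} gives $\limsup_n\int\min(|s_n|/\ell_n,1)\,dH\leq4\epsilon$. As $\epsilon$ is arbitrary, $s_n/\ell_n\to0$ in measure. Thus $e\cdot u$ is the limit in measure of $-(a_n+b_n)/\ell_n$, and it belongs to $\cL$ by Lemma \ref{lem:closed}. This contradicts linear independence modulo $\cL$.

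\emph{Step 4: convergence.} By Steps 2 and 3, $a_n$ and $b_n$ are bounded in measure. Pass to a subsequence on which $\theta_n$ converges. Outside $A_n(\ell)$ we have $|s_n|\leq2\ell+\sup_m|\theta_m|$. Together with \eqref{eq:tail}, this shows that the functions $\psi(s_n)$ are uniformly $R$-integrable.

Apply \eqref{eq:test}, for both $\Delta_n$ and $\Delta_m$, to $a_n-a_m$, $b_n-b_m$ and $\theta_n-\theta_m$. For fixed $\ell$, as $n,m\to\infty$,
\[
\int\kappa_{2\ell}(a_n-a_m,b_n-b_m)\,(s_n-s_m)\{\psi(s_n)-\psi(s_m)\}\,dR\to0.
\]
The integrand is nonnegative. Outside $A_n(\ell)\cup A_m(\ell)$, whose measure is uniformly small for large $\ell$, the factor $\kappa_{2\ell}$ equals one and $s_n,s_m$ lie in a fixed compact interval. Since $\psi$ is continuous and strictly increasing, $s_n$ is Cauchy in measure. Its limit has the form $s=a+b+\theta\cdot u$ by Lemma \ref{lem:closed}. Uniform integrability gives $\psi(s_n)\to\psi(s)$ in $L_1(R)$. Therefore $G=\psi(s)R$ and $H$ have the same integrals on $\cV$.
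\end{proof}

\section*{Appendix 2}
\subsection*{Proofs}

For block $k$ we use the space $\Omega$ of Appendix 1 with $\xi=(x,z^*_{<k},z_{>k})$ and $z=z_k$. Its points are the values of $(W_k,N_k)$ with $N_k\neq0$, and $\cA$ is the $\sigma$-field generated by $W_{k+1}$. The functions $\alpha_{k,r}$, $r\neq0$, together form an arbitrary member of $L_0(\cA)$.

\begin{proof}[Proof of Theorem \ref{th:id}]
1. The distributions of $W_{K+1}$ agree by hypothesis. Suppose that those of $W_{j+1}$ agree, where $k\leq j\leq K$, and work on the space $\Omega$ for block $j$. Let $R$ place a copy of the measure $\mathrm{pr}(W_j\in\cdot\,,N_j=0)$ on each pattern $r\neq0$. It is determined by the distribution of $W_{j+1}$, so it is common to $f$ and $g$. Let $F$ and $G$ be the distributions of $(W_j,N_j)$ under $f$ and $g$, restricted to $N_j\neq0$. Their densities $\gamma$ and $\gamma'$ with respect to $R$ are the conditional odds of pattern $r$ against pattern $0$.

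The measures $F$ and $G$ agree on $\cA$. For $v\in\cU_{\geq j}$, both $E(v)$ and $E\{v\,1(N_j=0)\}$ are common to $f$ and $g$, so $\int v\,dF=\int v\,dG$. In particular, $F$ and $G$ agree on $\sigma(T_j)$. Subtracting the two versions of \eqref{eq:ban} gives
\[
\lambda\{\gamma/(1+\gamma)\}-\lambda\{\gamma'/(1+\gamma')\}=a+b+v,\qquad a\in L_0(\cA),\quad b\in L_0(T_j),\quad v\in\cU_{\geq j}.
\]
The left side has the sign of $\gamma-\gamma'$, so $F=G$ by Lemma \ref{lem:unique}. Hence the distributions of $(W_j,N_j)$ agree. Backward induction proves part 1.

2. Taking $k=1$, the distributions of $(W_j,N_j)$ agree for all $j$. They determine the distribution of $(X,Y)=W_1$ and, successively, the conditional distribution of each $N_j$ given $(X,Y,N_{<j})$. Hence $f=g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:np}]
1. It suffices to show that $\cU_{\geq k}=\cU_k+\cU_{\geq k+1}$ for each $k<K$. Fix $u\in\cU_{\geq k}$. Let $\delta$ be any integrable function of $z_{\geq k}$ such that
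\[
\int v\delta\,d\mu=0\qquad\text{for all }v\in L_\infty(Z_k)+\cU_{\geq k+1}.
\]
Let $m^\circ$ be the pattern in which exactly the blocks after $k$ are missing. With $c=\int(1+|\delta|)\,d\mu$ and $\epsilon\in(0,1)$, define
\[
h_\pm(x,y,m)=(1-\epsilon)\,c^{-1}(1+|\delta|\pm\delta)\,1(m=m^\circ)+\epsilon2^{-p}.
\]
These are positive probability densities. They have the same observed-data distribution, because the integral of $\delta$ over $z_{>k}$ vanishes for almost every $z_k$. Their expectations also agree on $\cU_{\geq k+1}$.

Let $g_\pm\in\cC$ be equivalent to $h_\pm$. By Theorem \ref{th:id}, $W_{k+1}$ has the same distribution under $g_+$ and $g_-$. The variable $u(Y)1(N_k=0)$ is a function of $W_{k+1}$, and the event $N_k\neq0$ has probability at most $\epsilon$ under both. Therefore
\[
2(1-\epsilon)c^{-1}\Big|\int u\delta\,d\mu\Big|=|E_{h_+}(u)-E_{h_-}(u)|=|E_{g_+}(u)-E_{g_-}(u)|\leq2\epsilon\|u\|_\infty.
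\]
Letting $\epsilon\to0$ gives $\int u\delta\,d\mu=0$. By the Hahn--Banach theorem, $u$ lies in the weak$^*$ closure of $L_\infty(Z_k)+\cU_{\geq k+1}$.

Let $P$ integrate out $z_k$. This map is weak$^*$-continuous. It sends that sum into the closed space $\cU_{\geq k+1}$, and $I-P$ sends it into the closed space $L_\infty(Z_k)$. Hence $Pu\in\cU_{\geq k+1}$ and $u-Pu\in\cU\cap L_\infty(Z_k)=\cU_k$.

2. Uniqueness follows from Theorem \ref{th:id}. For existence, let $h$ be positive. As the reference measure for $Y_j^*$ we use $\mu_j$ plus a unit mass at $*$. We construct, for $k=K+1,\ldots,1$, a positive density $q_k$ for $W_k$ under which $(X,Z^*_{<k})$ has the same distribution as under $h$. Start with $q_{K+1}=h(x,y^*)$.

Given $q_{k+1}$, define a provisional density for $(W_k,N_k)$ by
\[
\tilde q(\xi,z_k,r)=q_{k+1}(\xi,z_k^*)\,\frac{h(z_k,N_k=r)}{h(z_k^*)},
\]
where $z_k^*$ is the value determined by $(z_k,r)$. This density is positive. Integrating over the missing components of $z_k$ shows that it gives $W_{k+1}$ the density $q_{k+1}$. Integrating over $\xi$ shows that it gives $(Z_k,N_k)$ the same distribution as $h$ does, because $Z_k^*$ has density $h(z_k^*)$ under $q_{k+1}$.

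On $\Omega$, let $R$ have density $\tilde q(\xi,z_k,0)$ and let $H$ have density $\tilde q(\xi,z_k,r)$. Apply Lemma \ref{lem:exist} with $T=T_k$ and with $u$ a basis of $\cF_k$, obtaining $G=\psi(s)R$. Let $Q_k$ be the distribution of $(W_k,N_k)$ that has density $\tilde q$ on $N_k=0$ and equals $G$ on $N_k\neq0$. It has a positive density. Since $G$ and $H$ agree on $\cA$, it has total mass one and gives $W_{k+1}$ the density $q_{k+1}$. Its expectations on $\cU_k$ equal those of $\tilde q$, and hence those of $h$. Its odds of pattern $r$ against pattern $0$ are $\psi(s)$, so it satisfies \eqref{eq:ban} with $\beta_k\in L_0(T_k)+\cF_k$. Let $q_k$ be its density for $W_k$. The vector $(X,Z^*_{<k})$ is part of both $W_k$ and $W_{k+1}$, so its distribution is preserved and the induction continues.

Finally, writing $n_k$ for the part of $m$ in block $k$, put
\[
g(x,y,m)=q_1(x,y)\prod_{k=1}^KQ_k(N_k=n_k\mid w_k).
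\]
This is a positive member of $\cC$. If $W_k$ has density $q_k$ under $g$, as it does for $k=1$, then $(W_k,N_k)$ has distribution $Q_k$ and $W_{k+1}$ has density $q_{k+1}$. Thus $g(x,y^*)=h(x,y^*)$, and the expectations of $g$ and $h$ agree on every $\cU_k$. Since $\cU$ splits, they agree on $\cU$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:san}]
The space $\cU$ is bounded and closed by Lemma \ref{lem:closed}, so necessity is part 1 of Theorem \ref{th:np}. If the distribution of $Y_j$ is known, then $\cU_j=L_\infty(Y_j)$. Otherwise $j$ belongs to no $S\in\cS$. Because $\mu$ is a product measure, the only functions of $y_j$ in $\sum_SL_\infty(Y_S)$ are then constants, and $\dim\cU_j\leq1+\dim\cF$. Part 2 of Theorem \ref{th:np} therefore applies whenever $\cU$ splits.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:free}]
1. A regular $g$ is equivalent to $h$ exactly when $R_g=R_h$ and $\int v\gamma_g\,dR_h=\int v\gamma_h\,dR_h$ for all $v\in\cV$. By \eqref{eq:regular} and convexity of $\Psi$, Lemma \ref{lem:finite} applies to $R_h$, $\gamma_h$ and $\cV$. With its solution $s$, put
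\[
g(x,y,0)=h(x,y,0),\qquad g(x,y,r)=\psi\{s(x,y,r)\}\,h(x,y,0)\quad(r\neq0).
\]
The three properties of $s$ say that $g$ is regular, is equivalent to $h$, and belongs to $\overline\cC$. Any other such $g$ gives a function with the same three properties, so it coincides with this one.

2. Let $f\in\cC$ be regular, and write $s_f=a+b+u$ with $a\in L_0(\cA)$, $b\in L_0(T_1)$ and $u\in\cU$. The function $v_\ell=\tau_\ell(a)+\tau_\ell(b)+u$ belongs to $\cV$, and by \eqref{eq:trunc} it equals $\kappa_\ell s_f+(1-\kappa_\ell)u$. Convexity of $B$ in its first argument gives
\[
B(v_\ell,s_f)\leq(1-\kappa_\ell)B(u,s_f).
\]
The function $B(u,s_f)=\Psi(u)+\phi(\gamma_f)-u\gamma_f$ is $R_f$-integrable by \eqref{eq:regular}. Dominated convergence gives $\int B(v_\ell,s_f)\,dR_f\to0$.

3. If $h$ is positive, then so is $R_h$. By Lemma \ref{lem:finite}, $s_g$ is the limit in measure of functions $a_n+u_n$ with $a_n\in L_\infty(\cA)$ and $u_n\in\cU$. Part 1 of Lemma \ref{lem:closed} gives $s_g=a+\beta$, where $a\in L_0(\cA)$ and $\beta$ is the almost-everywhere limit of a subsequence of functions $u_n-c_n\in\cU$. Under \eqref{eq:standard} these functions lie in $\sum_SL_0(Y_S)+\cF$, which is closed by part 2 of that lemma. Hence $\beta$ lies in it too.
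\end{proof}

\end{document}
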